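# The Infinite-Horizon Limit of Wasserstein Distributionally Robust Regret-Optimal Control and the Price of Not Knowing the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the infinite-horizon limit of Wasserstein distributionally robust regret-optimal (DR-RO) control for full-information linear systems with quadratic cost. Kargin, Hajar, Malik and Hassibi (2023) identify the limiting worst-case expected regret of a time-invariant controller with a frequency-domain dual program. We show that this identity fails in general, because the adversary can spend a fixed share of its transport budget on the last few time steps. The true limit is the same program with a floor on its multiplier.

For a white Gaussian nominal law, we find the optimal limit over all causal policies, both when the horizon is known and when it is not. The two cases differ only in the floor. For first-order plants we compute the unknown-horizon floor in closed form. If the pole is nonzero and the radius is large, a policy that does not know the horizon cannot reach the frequency-domain value unless the terminal cost is exactly the Riccati one.

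With no terminal cost, as in the original problem, the worst ratio between the unknown-horizon and frequency-domain values over first-order plants is $27/16$ at every radius. With two states the ratio can be infinite. In that setting the frequency-domain controller stays within a factor $9$ of the best policy that does not know the horizon, and can lose a factor arbitrarily close to $4$.

## 1. Introduction

Infinite-horizon controllers are usually justified as limits of finite-horizon ones. In $H_2$ and $H_\infty$ control the end of the horizon leaves no trace in the limiting value, and a time-invariant controller loses nothing by not knowing when the task stops. We show that both facts fail when regret is combined with Wasserstein ambiguity.

**Regret-Optimal (RO) Control.** Regret is the excess cost over a benchmark that sees all disturbances in advance. On the doubly infinite time axis, minimizing the worst-case regret per unit of disturbance energy is a Nehari problem (Sabag et al., 2021). On a finite horizon the optimal controller is time-varying (Goel and Hassibi, 2023). The finite-horizon benchmark has a second advantage: it knows the stopping time.

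**Distributionally Robust (DR) Control.** Al Taha et al. (2023) minimize the worst expected regret over a Wasserstein ball on a finite horizon. Kargin et al. (2023) take a ball of radius $r\sqrt N$ on $N$ steps, divide by $N$, and let $N\to\infty$. Their Theorem 5 equates this limit with a frequency-domain program, which they then solve. The identity reappears as Theorem 3.1 of Kargin et al. (2024). Later work includes infinite-horizon synthesis with ambiguity on single-stage marginals (Gramlich et al., 2025), regret with a common stage law (Fiechtner and Blanchet, 2026), and optimality of affine policies under correlated noise (Nylöf et al., 2026). We know of no earlier treatment of the effect studied here.

### 1.1 Contributions

**The Correct Limit for a Fixed Controller.** The finite-horizon regret matrix can have an eigenvalue above the spectrum of its infinite-horizon symbol. One such eigenvalue can absorb a transport budget of order $N$. Theorem 3 gives the resulting limit. Example 10 is a counterexample to Theorem 5 of Kargin et al. (2023) that can be checked by hand.

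**Exact Limits over All Causal Policies.** For a white Gaussian nominal law, Theorem 4 gives the optimal limit with and without knowledge of the horizon. Its lower bounds cover nonlinear and time-varying policies. They show that the frequency-domain value can be out of reach for every controller.

**The Size of the Gap.** Theorem 8 solves the unknown-horizon worst-case regret problem for first-order plants. Without terminal cost, it yields the sharp factor $27/16$ (Corollary 9), two-state plants have infinite gaps (Section 5), and the frequency-domain controller loses at most a factor $9$ (Theorem 6).

Several ingredients have precedents. Outlying eigenvalues of Toeplitz products create affine pieces in large-deviation rate functions (Bercu et al., 1997). Sending a small mass far away is a standard Wasserstein strategy (Mohajerin Esfahani and Kuhn, 2018). The difference between an inequality on the whole time axis and on every finite horizon is that between soft and hard integral quadratic constraints (Megretski and Rantzer, 1997). Fixed-horizon and anytime regret also differ in online learning (Harvey et al., 2020).

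## 2. Preliminaries and Problem Setup

### 2.1 Notations

We write $|\cdot|$ for norms of vectors and matrices, and $\|\cdot\|$ for the $\ell^2$ norm of a sequence and the induced operator norm. The forward shift is $z$. For a matrix function on the unit circle, $\operatorname{Tr}$ is the mean of its trace. The constants $C<\infty$ and $\delta<1$ may change from line to line and never depend on the horizon.

### 2.2 A Linear Dynamical System

Consider
$$x_{t+1}=Ax_t+B_uu_t+B_ww_{t+1},\qquad x_1=B_ww_1,$$
with $w_t\in\mathbb R^p$ and $(A,B_u)$ stabilizable. On horizon $N$ we set $w_{N+1}=0$.

**Cost.** For $Q,R\succ0$ and $P_f\succeq0$, let
$$\operatorname{cost}_N(u,w)=\sum_{t=1}^N\big(x_t^*Qx_t+u_t^*Ru_t\big)+x_{N+1}^*P_fx_{N+1}.$$
Kargin et al. (2023) have $P_f=0$. Let $P$ be the stabilizing solution of the LQR Riccati equation, and put
$$R_e=R+B_u^*PB_u,\qquad K_{\rm lqr}=R_e^{-1}B_u^*PA,\qquad A_K=A-B_uK_{\rm lqr}.$$

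**Controller.** A *policy* is a Borel map in which $u_t$ depends on $w_1,\dots,w_t$. It is *horizon-free* if the same map is used for every $N$. We often describe a policy by $\nu_t=u_t+K_{\rm lqr}x_t$. A linear time-invariant (*LTI*) controller $K$ has $\nu=\Theta w$, where $\Theta$ is a real causal filter with absolutely summable coefficients. This includes the irrational controller of Kargin et al. (2023), whose spectral factor is analytic and invertible across the unit circle.

### 2.3 The Regret Measure

Let $\operatorname{Regret}_N(u,w)=\operatorname{cost}_N(u,w)-\min_{u'}\operatorname{cost}_N(u',w)$. On the doubly infinite axis, the regret of an LTI controller is the quadratic form with symbol
$$\mathcal C_K=E^*E,\qquad E(z)=R_e^{1/2}\Theta(z)+R_e^{-1/2}B_u^*(z^{-1}I-A_K^*)^{-1}PB_w .$$
The optimal regret on that axis is $\gamma_{\rm RO}=\inf_K\|\mathcal C_K\|$.

**Definition 1 (Regret Levels).** A policy has *level* $\gamma$ on horizon $N$ if $\operatorname{Regret}_N\le\gamma\|w\|^2$ for all $w\in\mathbb R^{pN}$.

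- $\lambda(K)$ is the least $\gamma$ such that $K$ has level $\gamma$ on every horizon.
- $\gamma_{\rm kn}$ is the infimum of the $\gamma$ such that every horizon has some policy of level $\gamma$.
- $\gamma_{\rm any}$ is the infimum of the $\gamma$ such that one horizon-free policy has level $\gamma$ on every horizon.

We will see that $\|\mathcal C_K\|\le\lambda(K)<\infty$ and $\gamma_{\rm RO}\le\gamma_{\rm kn}\le\gamma_{\rm any}$.

### 2.4 Distributionally Robust Regret-Optimal Control

Fix $r>0$, and let $\mathbb P_\circ$ be the standard Gaussian law on $\mathbb R^{pN}$. For a policy $\pi$, define
$$\mathcal R_N(\pi,r)=\frac1N\sup_{W_2(\mathbb P,\mathbb P_\circ)\le r\sqrt N}\mathbb E_{\mathbb P}\operatorname{Regret}_N(\pi(w),w),\qquad \mathcal R(\pi,r)=\limsup_{N\to\infty}\mathcal R_N(\pi,r).$$

**Problem 2 (Long-Horizon DR-RO Control).** Determine
$$V_{\rm kn}(r)=\lim_{N\to\infty}\inf_\pi\mathcal R_N(\pi,r),\qquad V_{\rm any}(r)=\inf_{\pi\text{ horizon-free}}\mathcal R(\pi,r).$$

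The problem posed by Kargin et al. (2023) is $V_{\rm LTI}(r)=\inf_K\mathcal R(K,r)$, so $V_{\rm kn}\le V_{\rm any}\le V_{\rm LTI}$. For $\gamma>\|\mathcal C_K\|$, put
$$f_K(\gamma)=\gamma\operatorname{Tr}\big[(I-\gamma^{-1}\mathcal C_K)^{-1}-I\big],\qquad S_K(r)=\inf_{\gamma>\|\mathcal C_K\|}\{\gamma r^2+f_K(\gamma)\}.$$
Their Theorem 5 asserts that $\mathcal R(K,r)=S_K(r)$. For $\gamma>\gamma_{\rm RO}$ and $\gamma_0\ge\gamma_{\rm RO}$, let
$$\varphi(\gamma)=\inf_{K:\,\|\mathcal C_K\|<\gamma}f_K(\gamma),\qquad V(r;\gamma_0)=\inf_{\gamma>\gamma_0}\{\gamma r^2+\varphi(\gamma)\}.$$
Their algorithm addresses $\varphi$ and the *spectral value* $V_{\rm sp}(r)=\inf_KS_K(r)=V(r;\gamma_{\rm RO})$.

## 3. Main Theoretical Results

All proofs are in Appendix A.

### 3.1 The Limit for a Fixed Controller

**Theorem 3 (Duality with a Floor).** For every LTI controller $K$,
$$\lim_{N\to\infty}\mathcal R_N(K,r)=\inf_{\gamma>\lambda(K)}\{\gamma r^2+f_K(\gamma)\}.$$
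This holds for any nominal laws with second moment $I$.

If $\lambda(K)>\|\mathcal C_K\|$, the limit exceeds $S_K(r)$ exactly when $r^2>-f_K'(\lambda(K))$. It then equals $\lambda(K)r^2+f_K(\lambda(K))$.

The argument of Kargin et al. (2023) passes to the limit through the eigenvalue distribution of the finite-horizon regret matrix. However, the finite-horizon dual is infinite when $\gamma$ is below the largest eigenvalue, and the limiting distribution does not control that eigenvalue.

### 3.2 The Optimal Limits

**Theorem 4 (Known and Unknown Horizon).** For every $r>0$, the limit defining $V_{\rm kn}(r)$ exists, and
$$V_{\rm kn}(r)=V(r;\gamma_{\rm kn}),\qquad V_{\rm any}(r)=V(r;\gamma_{\rm any}).$$

The function $\varphi$ is convex. So if a floor $\gamma_0$ exceeds $\gamma_{\rm RO}$, the value follows $V_{\rm sp}(r)$ until the optimal multiplier falls to $\gamma_0$. From that radius on it equals $\gamma_0r^2+\varphi(\gamma_0)$, and all further budget goes into bursts.

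The optimal values are approached by nonlinear policies. These send small disturbances to a nearly optimal controller for $\varphi(\gamma)$, and large ones to a policy of level $\gamma$.

The floor $\gamma_{\rm kn}$ is explicit. Starting from $P_0=P_f$, let
$$R_j=R+B_u^*P_jB_u,\quad L_j=R_j^{-1}B_u^*P_jA,\quad A_j=A-B_uL_j,\quad P_{j+1}=Q+A^*P_jA_j .$$
With $Z_0=0$, define
$$Z_j=P_jB_wB_w^*P_j+A_{j-1}^*Z_{j-1}A_{j-1},\qquad Y_j=\sum_{i\ge j}(A_j\cdots A_{i-1})B_uR_i^{-1}B_u^*(A_j\cdots A_{i-1})^* .$$

**Proposition 5.** $\gamma_{\rm kn}=\sup_j\lambda_{\max}(Y_jZ_j)$, whereas $\gamma_{\rm RO}=\lim_{j\to\infty}\lambda_{\max}(Y_jZ_j)$.

### 3.3 What Remains of the Spectral Solution

**Theorem 6 (Factor Nine).** Let $P_f\preceq P$. Every LTI controller satisfies
$$\sqrt{\mathcal R(K,r)}\le\sqrt{S_K(r)}+2r\sqrt{\gamma_{\rm any}} .$$
Hence $V_{\rm LTI}\le9V_{\rm any}$, and any LTI minimizer of $S_K(r)$ has $\mathcal R(K,r)\le9V_{\rm any}(r)$.

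**Remark 7.** If $P_f=P$, the matrix $E_N$ of Lemma 12 is a Toeplitz section of $E$. Then $\lambda(K)=\|\mathcal C_K\|$, all floors equal $\gamma_{\rm RO}$, and the spectral formula is correct. The next section shows that no other terminal weight repairs it for a first-order plant with nonzero pole. Results formulated directly on the doubly infinite axis are unaffected.

## 4. A Closed-Form Solution for First-Order Plants

After scaling, a first-order plant has $B_u=B_w=R=1$ and $Q=q>0$. Put
$$a=\frac A{1+P},\qquad s=\frac P{(1+P)(1-a^2)},\qquad \sigma=s\Big(1-\frac{P_f}P\Big),\qquad \bar a=\frac{a\sigma(1-s)}{s(1-\sigma)} .$$
The Riccati equation reads $q=P(1-a^2(1+P))$. It follows that $(a,s)$ ranges over $(-1,1)\times(0,1)$. Proposition 5 gives $\gamma_{\rm RO}=(1+P)s^2$. When $P_f=0$, we have $\sigma=s$ and $\bar a=a$.

**Theorem 8 (Anytime Regret).** For a first-order plant,
$$\frac{\gamma_{\rm any}}{\gamma_{\rm RO}}=\max_{|\beta|\le1}H(\beta),\qquad H(\beta)=\frac{(1-\sigma)(1-\beta^2)(1+\bar a\beta)^2}{1-\sigma+\sigma\beta^2}.$$
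If $\beta_\star$ is a maximizer, then the level $\gamma_{\rm any}$ is attained by
$$u_t=-K_{\rm lqr}x_t-s(a-\bar a\beta_\star^2)\,w_t .$$

The RO controller is the case $\beta_\star=0$. Thus, without terminal cost, the best response to an unknown horizon is to multiply its feedforward term by $1-\beta_\star^2$.

**Corollary 9 (The Price of Not Knowing the Horizon).** Consider first-order plants.

1. If $A\ne0$ and $P_f\neq P$, then $V_{\rm any}(r)>V_{\rm sp}(r)$ for all sufficiently large $r$.
2. If $P_f=0$, then $V_{\rm kn}=V_{\rm sp}$. Moreover, for every fixed $r>0$,
$$\sup_{\text{first-order plants}}\frac{V_{\rm any}(r)}{V_{\rm sp}(r)}=\frac{27}{16}.$$
The supremum is approached by stable plants.

## 5. Examples

Both examples have state $x_t=(y_t,w_t)$, a stable matrix $A$, $R=1$ and $P_f=0$.

**Example 10 (Only an unknown horizon causes regret).** Let $y_{t+1}=u_t+w_t$ with $y_1=0$, and let $Q=\operatorname{diag}(q,1)$. With $k_0=q/(1+q)$,
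$$\operatorname{Regret}_N=(1+q)\sum_{t<N}(u_t+k_0w_t)^2+u_N^2 .$$
The benchmark is causal on every horizon, so $V_{\rm sp}=V_{\rm kn}=0$ and $\varphi\equiv0$.

The spectral solution is $u=-k_0w$, with $\mathcal C_K=0$ and $S_K(r)=0$. Its regret is $k_0^2w_N^2$. Therefore
$$\mathcal R_N(K,r)=\frac{k_0^2(1+r\sqrt N)^2}N\longrightarrow k_0^2r^2>0,$$
which contradicts Theorem 5 of Kargin et al. (2023).

Suppose a horizon-free policy answers $w_1=1$ with $u_1=-k$. Horizons $1$ and $2$ force its level to be at least $\max\{k^2,(1+q)(k-k_0)^2\}$, and the static gain $-k$ attains this level. Minimizing over $k$ and using Theorem 4 gives
$$V_{\rm any}(r)=\frac{(1+q)k_0^2r^2}{(1+\sqrt{1+q})^2}.$$
So the spectral solution loses a factor that tends to $4$ as $q\to0$.

For small $q$ and $r$, every LTI controller does nearly as badly. If its first coefficient is $-k$, Theorem 3 gives
$$\mathcal R(K,r)\ge\lambda(K)r^2+\operatorname{Tr}\mathcal C_K\ge k^2r^2+(1+q)(k-k_0)^2 .$$
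Hence $V_{\rm LTI}/V_{\rm any}\ge(1+\sqrt{1+q})^2/(1+q+r^2)$, which tends to $4$ as $q,r\to0$.

**Example 11 (Knowing the horizon is not enough).** Let $y_{t+1}=\frac12y_t+u_t+4w_t-w_{t+1}$ with $y_1=-w_1$, and let $Q=\operatorname{diag}(\frac78,1)$. The first row of $P$ is $(1,1)$ and $B_w=(-1,1)^*$, so $PB_w$ is a multiple of the second coordinate vector. Both $B_u^*$ and $A_K^*$ annihilate that vector. Thus $E=R_e^{1/2}\Theta$ and $V_{\rm sp}=0$.

On the other hand $P_1=Q$, so
$$\gamma_{\rm kn}\ge\frac{|B_u^*P_1B_w|^2}{R_1}=\frac{49}{120}.$$
Hence $V_{\rm kn}(r)\ge\frac{49}{120}r^2$.

## 6. Conclusion and Future Works

The long-horizon DR-RO problem is governed by one convex function $\varphi$ and a floor that records what the controller knows about the horizon. The frequency-domain theory supplies $\varphi$, and the floor comes from a deterministic regret game.

Two questions remain open. We have no closed form for $\gamma_{\rm any}$ for general plants of order above one. Without terminal cost, we know only that the worst ratio $V_{\rm LTI}/V_{\rm any}$ lies between $4$ and $9$.

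## References

- F. Al Taha, S. Yan, E. Bitar. A distributionally robust approach to regret optimal control using the Wasserstein distance. *IEEE CDC*, 2023.
- W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.* 20, 1975.
- B. Bercu, F. Gamboa, A. Rouault. Large deviations for quadratic forms of stationary Gaussian processes. *Stochastic Process. Appl.* 71, 1997.
- K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 1953.
- L.-B. Fiechtner, J. Blanchet. Distributionally robust regret optimal LQR with common stage-law ambiguity. arXiv:2604.06158, 2026.
- G. Goel, B. Hassibi. Regret-optimal estimation and control. *IEEE Trans. Automat. Control* 68, 2023.
- D. Gramlich, S. Yan, C. W. Scherer, C. Ebenbauer. Distributionally robust LMI synthesis for LTI systems. arXiv:2509.23493, 2025.
- N. Harvey, C. Liaw, E. Perkins, S. Randhawa. Optimal anytime regret for two experts. *FOCS*, 2020.
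- T. Kargin, J. Hajar, V. Malik, B. Hassibi. Wasserstein distributionally robust regret-optimal control in the infinite-horizon. arXiv:2312.17376, 2023.
- T. Kargin, J. Hajar, V. Malik, B. Hassibi. Infinite-horizon distributionally robust regret-optimal control. *ICML*, 2024.
- A. Megretski, A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control* 42, 1997.
- P. Mohajerin Esfahani, D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.* 171, 2018.
- J. Nylöf, D. Kuhn, J. Lygeros, G. Ferrari-Trecate. Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise. arXiv:2609.27653, 2026.
- O. Sabag, G. Goel, S. Lale, B. Hassibi. Regret-optimal controller for the full-information problem. *American Control Conference*, 2021.

## Appendix A. Proofs of Theorems

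### A.1 Three Lemmas

We use the standard fact that $P_j\to P$. Since $A_j\to A_K$, products of $k$ consecutive matrices $A_j$ have norm at most $C\delta^k$.

**Lemma 12 (Regret as a Sum of Squares).** Put $j=N-t$, $g_N=0$ and $g_t=P_jB_ww_{t+1}+A_{j-1}^*g_{t+1}$. Then
$$\operatorname{Regret}_N=\sum_{t=1}^N|e_t|^2,\qquad e_t=R_j^{1/2}(u_t+L_jx_t)+R_j^{-1/2}B_u^*g_t.\tag{1}$$
The map $(\nu,w)\mapsto e$ is linear. Its blocks depend only on $(N-t,N-t')$ and are bounded by $C\delta^{|t-t'|}$.

For an LTI controller, write $e=E_Nw$, and let $\hat E_N$ be the $N$-block Toeplitz section of $E$. Then:

(a) $|E_N(t,t')|\le\kappa(t-t')$ for a summable $\kappa$, and $\sum_{t'}|E_N(t,t')-\hat E_N(t,t')|\le\epsilon_{N-t}$ with $\epsilon_j\to0$.

(b) For continuous $\psi$, both $N^{-1}\operatorname{tr}\psi(E_N^*E_N)$ and $N^{-1}\operatorname{tr}\psi(\hat E_N^*\hat E_N)$ tend to $\operatorname{Tr}\psi(\mathcal C_K)$.

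(c) $\|E_N\|^2$ increases to $\lambda(K)$, and $\|\mathcal C_K\|\le\lambda(K)<\infty$.

*Proof.* By backward induction, the benchmark's cost-to-go at time $t$ is $x^*P_{j+1}x+2x^*A_j^*g_t+\text{const}$. The stage cost plus the next cost-to-go exceeds the current one by $|e_t|^2$. Summing gives (1).

Write $u_t+L_jx_t=\nu_t+(L_j-K_{\rm lqr})x_t$ and $x_{t+1}=A_Kx_t+B_u\nu_t+B_ww_{t+1}$. This gives the block bounds, and (a) follows by dominated convergence.

By (a), the two matrices are uniformly bounded and differ by $o(\sqrt N)$ in Frobenius norm. So (b) holds for monomials, and hence for continuous $\psi$. Finally, $E_N$ is a corner of $E_{N+1}$. Together with (b), this gives (c). ∎

For a spectral density $M\succeq0$, write $\rho(M)^2=\operatorname{Tr}[(\sqrt M-I)^2]$. This is a convex function of $M$.

**Lemma 13.** For $\gamma>\|\mathcal C_K\|$,
$$f_K(\gamma)=\max_M\{\operatorname{Tr}(\mathcal C_KM)-\gamma\rho(M)^2\},$$
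with maximizer $M=(I-\gamma^{-1}\mathcal C_K)^{-2}$. The function $\varphi$ is convex and nonincreasing. Neither $\varphi$ nor $\gamma_{\rm RO}$ changes if $\Theta$ ranges over all real bounded causal filters.

*Proof.* Maximize the concave quadratic in $\sqrt M$. The formula shows that $f$ is jointly convex in $(\gamma,E)$ and nonincreasing in $\gamma$.

A Fejér mean of $E$ is an average of rotations of $E$, so it increases neither $f$ nor the norm. Its causal part is a polynomial. Its strictly anticausal part converges uniformly to that of $E$, so restoring that part changes $f$ and the norm by $o(1)$. ∎

**Lemma 14 (Policies with Fading Memory).** Let $\gamma_0\in\{\gamma_{\rm kn},\gamma_{\rm any}\}$ and $\gamma>\gamma_0$. On every horizon there is a policy of level $\gamma$ with
$$|\nu_t|\le C\sum_{t'\le t}\delta^{t-t'}|w_{t'}|.$$
If $\gamma_0=\gamma_{\rm any}$, it can be taken horizon-free.

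*Proof.* Take policies of level $\gamma_1\in(\gamma_0,\gamma)$, horizon-free in the second case. Start a new segment at each time $t\ge2$ independently with probability $\varepsilon$. On the segment $I_b$ that starts at $t_b$, use the output $\nu$ of a fresh copy of the policy for the horizon $[t_b,N]$.

Let $w^b=w1_{I_b}$. Let $c_b$ and $o_b$ be the costs of that copy and of the benchmark on $[t_b,N]$ under $w^b$. Then
$$c_b\le o_b+\gamma_1\|w^b\|^2\le C\|w^b\|^2,$$
where $o_b$ is bounded by trying $\nu=0$. Since $Q,R\succ0$, the copy's states and inputs have energy at most $C\|w^b\|^2$. By causality, $|\nu_t|\le C\|w1_{[t_b,t]}\|$ on $I_b$. Hence
$$\mathbb E|\nu_t|\le C\sum_{t'\le t}(1-\varepsilon)^{t-t'}|w_{t'}|.$$

On each segment, the true state is the current copy's state plus free responses, under $A_K$, to the vectors $d_b=A_Kx^b_t+B_u\nu_t$ left at the ends of earlier segments. Therefore
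$$\sqrt{\operatorname{cost}_N}\le\Big(\sum_bc_b\Big)^{1/2}+C\|d\| .$$
The decision to restart at $t+1$ is independent of the trajectory up to $t$. So $\mathbb E\|d\|^2\le C\varepsilon\|w\|^2$.

Now let $(x^\circ,\nu^\circ)$ be the benchmark trajectory for $w$, with cost $o$. Apply $\nu^\circ1_{I_b}$ and $w^b$ to the plant started from rest at $t_b$. The result differs from the restriction of the benchmark trajectory to $I_b$ by free responses to $d^\circ_t=A_Kx^\circ_{t-1}+B_u\nu^\circ_{t-1}$ at the two ends of $I_b$. Thus
$$\Big(\sum_bo_b\Big)^{1/2}\le\sqrt o+C\Big(\sum_{\text{restarts }t}|d^\circ_t|^2\Big)^{1/2}.$$
The last sum has mean at most $C\varepsilon\|w\|^2$.

All the costs above are at most $C\|w\|^2$. Combining the estimates gives $\mathbb E\operatorname{Regret}_N\le(\gamma_1+C\sqrt\varepsilon)\|w\|^2$, with $C$ independent of $\varepsilon$. Choose $\varepsilon$ small and replace $\nu$ by its mean over the restarts. By convexity this does not increase the regret. ∎

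### A.2 Proof of Theorem 3

For a matrix $0\preceq D\prec\gamma I$, maximizing over $w$ gives
$$w^*Dw\le\gamma\|w-w_\circ\|^2+\gamma\,w_\circ^*\big[(I-\gamma^{-1}D)^{-1}-I\big]w_\circ .\tag{2}$$
Take $D=E_N^*E_N$ and $\gamma>\lambda:=\lambda(K)$. Integrating (2) over an optimal coupling and using Lemma 12(b) proves the upper bound.

For the lower bound, let
$$h(\gamma)=\operatorname{Tr}\big[((I-\gamma^{-1}\mathcal C_K)^{-1}-I)^2\big]=-f_K'(\gamma),$$
and let $h_N(\gamma)$ be the same expression with $N^{-1}\operatorname{tr}$ and $D$. Suppose $\gamma>\lambda$ and $h(\gamma)<r^2$. For large $N$, set
$$w=(I-\gamma^{-1}D)^{-1}w_\circ\pm\sqrt{N(r^2-h_N(\gamma))}\;v .$$
Here $w_\circ\sim\mathbb P_\circ$, $v$ is a top unit eigenvector of $D$, and the sign is independent and uniform. Then $\mathbb E\|w-w_\circ\|^2=Nr^2$. By Lemma 12, the expected regret per step tends to
$$f_K(\gamma)+\gamma h(\gamma)+\lambda(r^2-h(\gamma))=\gamma r^2+f_K(\gamma)-(\gamma-\lambda)(r^2-h(\gamma)).$$
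Let $\gamma$ decrease to the infimum of its admissible values. Either $\gamma\to\lambda$ or $h(\gamma)\to r^2$, so the last term tends to zero. ∎

### A.3 Proof of Proposition 5

The first term of $e_t$ in (1) can be any causal function of $w$. The second is a strictly block upper-triangular matrix applied to $w$. Consider the corner of that matrix that maps $w_{t+1},\dots,w_N$ to rows $1,\dots,t$. Its squared norm is $\lambda_{\max}(Y_j^{(t)}Z_j)$, where $j=N-t$ and $Y_j^{(t)}$ consists of the first $t$ terms of $Y_j$.

A policy of finite level returns zero at $w=0$, and so it returns zero on any initial run of zeros. Its level is therefore at least the squared norm of each corner. Conversely, the distance from a block matrix to the block lower-triangular matrices equals the largest norm of these corners (Arveson, 1975). So a linear policy attains the bound. Taking the supremum over $t$ and $j$ gives $\gamma_{\rm kn}$.

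As $j\to\infty$, $Y_j$ and $Z_j$ converge to the Gramians of the strictly anticausal part of $E$. The limit of $\lambda_{\max}(Y_jZ_j)$ is thus its squared Hankel norm, which is $\gamma_{\rm RO}$ by Nehari's theorem. ∎

### A.4 Proof of Theorem 4

Let $\gamma_0$ be the floor under consideration. Steps 1–4 prove the lower bound and Step 5 the upper bound.

**Step 1: A Minimax Inequality.** Let $\mathcal M$ be the set of continuous densities $M\succeq I$ of real processes with $\rho(M)\le r$. Put $\Psi(M)=\inf_\Theta\operatorname{Tr}(E^*EM)$, where $\Theta$ ranges over real causal filters in $H_2$. We claim that
$$V(r;\gamma_0)\le v:=\sup_{M\in\mathcal M}\{\Psi(M)+\gamma_0(r^2-\rho(M)^2)\}.\tag{3}$$

The function $\operatorname{Tr}(E^*EM)+\gamma_0(r^2-\rho(M)^2)$ is concave in $M$. It is convex and weakly lower semicontinuous in $\Theta$. Since $M\succeq I$ and $\operatorname{Tr}M$ is bounded on $\mathcal M$, we may restrict $\Theta$ to one closed ball of $H_2$, which is weakly compact. The minimax theorem of Fan (1953) then gives a $\Theta$ at which the supremum over $\mathcal M$ is $v$.

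The point $M=I$ is strictly feasible. By Lagrange duality there is $\gamma\ge\gamma_0$ with
$$\operatorname{Tr}(E^*EM)+\gamma(r^2-\rho(M)^2)\le v$$
for all continuous densities $M\succeq I$ of real processes. Fejér approximation extends this to bounded measurable $M$.

Taking $M$ large on the eigenspaces where $E^*E$ exceeds $\gamma$ shows that $\|E^*E\|\le\gamma$. Now take $M=(I-E^*E/\gamma')^{-2}$ with $\gamma'>\gamma$. Lemma 13 gives $\gamma r^2+\varphi(\gamma')\le v$. Letting $\gamma'\downarrow\gamma$ proves (3).

**Step 2: Stationary Disturbances.** Fix $M\in\mathcal M$. Let $w=\sqrt M\,w_\circ$, with $w_\circ$ doubly infinite standard Gaussian noise. The law $\mathbb P_M$ of $w_1,\dots,w_N$ satisfies $W_2(\mathbb P_M,\mathbb P_\circ)^2\le N\rho(M)^2$.

For any policy, the first term of $e_t$ is a function of $(w_{t'})_{t'\le t}$. So $\mathbb E|e_t|^2$ is at least the least mean-square error in estimating the second term from that past. This error depends only on $j$. The best estimate is linear because $w$ is Gaussian, and the error tends to $\Psi(M)$ as $j\to\infty$. Hence, uniformly over policies,
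$$N^{-1}\mathbb E_{\mathbb P_M}\operatorname{Regret}_N\ge\Psi(M)-o(1).$$

**Step 3: Adding a Burst.** For a policy $\pi$, let
$$\Gamma_N=\limsup_{\|w\|\to\infty}\frac{\operatorname{Regret}_N(\pi(w),w)}{\|w\|^2}.$$
Mix $\mathbb P_M$ with a point mass at $w$ of weight $N(r^2-\rho(M)^2)/(\|w\|^2+Np)$. For large $\|w\|$ this is a law in the ambiguity set. Letting $\|w\|\to\infty$ along a maximizing sequence gives
$$\mathcal R_N(\pi,r)\ge\Psi(M)+\Gamma_N\,(r^2-\rho(M)^2)-o(1).\tag{4}$$

**Step 4: Bursts Are Worth at Least the Floor.** Suppose $\pi$ is horizon-free and $\Gamma_N<\gamma$ for all $N>N_0$. Regret is jointly homogeneous of degree two. So for fixed $w$ and $N>N_0$,
$$\limsup_{k\to\infty}\operatorname{Regret}_N(\pi(kw)/k,\,w)\le\gamma\sum_{t\le N}|w_t|^2 .$$
Regret is also coercive in $u$, so the sequence $\pi(kw)/k$, $k\in\mathbb N$, is bounded in each coordinate. Let $\pi'(w)$ be its lexicographically largest cluster point. This defines a Borel causal map of level $\gamma$ on all horizons $N>N_0$.

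The map $\pi'$ returns zero on an initial run of zeros. Prepending zeros to $(u,w)$ cannot decrease the regret, since it only gives the benchmark more inputs. Prepending $N_0$ zeros to the argument of $\pi'$ therefore yields a policy of level $\gamma$ on every horizon. Hence $\limsup_N\Gamma_N\ge\gamma_{\rm any}$.

On a single horizon, the same rescaling shows that $\Gamma_N$ is at least the optimal level for that horizon. These optimal levels increase to $\gamma_{\rm kn}$, by the same prepending argument. With (3) and (4), both lower bounds follow.

**Step 5: A Matching Policy.** Fix $\gamma>\gamma_0$ and an LTI controller $K$, with filter $\Theta$, such that $\|\mathcal C_K\|<\gamma$. Let $\pi_g$ be the policy of Lemma 14, viewed as a map $w\mapsto\nu$.

For $m,J>0$, draw a threshold $\theta$ with $\log(\theta/m)$ uniform on $[0,J]$. Set
$$w^{\rm lo}_t=w_t1\{|w_t|\le\theta\},\qquad w^{\rm hi}=w-w^{\rm lo},\qquad \nu=\Theta w^{\rm lo}+\pi_g(w^{\rm hi}).$$
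Our policy is the mean of $\nu$ over $\theta$. It is horizon-free if $\pi_g$ is. By convexity it suffices to bound the mean regret over $\theta$.

In (1) we have $e=E_Nw^{\rm lo}+e^g$, where $\|e^g\|^2\le\gamma\|w^{\rm hi}\|^2$. Lemmas 12 and 14 give a summable $\kappa'$, independent of $N$, $m$ and $J$, such that
$$2|\langle E_Nw^{\rm lo},e^g\rangle|\le\sum_{t,t'}\kappa'(t-t')\,|w^{\rm lo}_{t'}|\,|w^{\rm hi}_t| .$$
For $0<|w_{t'}|<|w_t|$,
$$\Pr(|w_{t'}|\le\theta<|w_t|)\le\frac1J\log\frac{|w_t|}{|w_{t'}|}\le\frac{|w_t|}{J|w_{t'}|}.$$
So the cross term has mean at most $C\|w\|^2/J$.

Since $|w_t^{\rm lo}|\le me^J$, Lemma 12(a) gives $\|E_Nw^{\rm lo}\|^2\le\|\hat E_Nw^{\rm lo}\|^2+o(N)$, uniformly in $w$ and $\theta$. Apply (2) to $w^{\rm lo}$ with $D=\hat E_N^*\hat E_N$, and use
$$\|w^{\rm lo}-w_\circ\|^2+\|w^{\rm hi}\|^2=\|w-w_\circ\|^2+2\langle w^{\rm hi},w_\circ\rangle .$$
Under a coupling with $\mathbb E\|w-w_\circ\|^2\le Nr^2$, we have $\mathbb E\|w\|^2\le CN$. Hölder's inequality then gives
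$$\mathbb E|\langle w^{\rm hi},w_\circ\rangle|\le m^{-1/2}\sum_t\mathbb E\,|w_t|^{3/2}|w_{\circ,t}|\le CN/\sqrt m .$$
Combining these bounds with Lemma 12(b),
$$\limsup_N\mathcal R_N\le\gamma r^2+f_K(\gamma)+C/J+C/\sqrt m .$$
Let $m,J\to\infty$, and then optimize over $K$ and $\gamma$. ∎

### A.5 Proof of Theorem 6

For $w=0$, the regret of an input $\nu$ is
$$\|R_e^{1/2}\nu\|^2-x_{N+1}^*(P-P_f)x_{N+1}\le\|R_e^{1/2}\nu\|^2 .$$
By linearity, changing $\nu$ by $\nu'$ changes $e$ by at most $\|R_e^{1/2}\nu'\|$ in norm.

Let $\pi$ be a horizon-free policy of level $\gamma_1$, and let $w$ be supported on $[1,N]$. Apply (1) to $\pi$ on a horizon $N'\to\infty$ and keep the first $N$ terms. In the limit, their vector equals $\hat E_Nw+R_e^{1/2}(\nu^\pi-\nu^K)$ and has norm at most $\sqrt{\gamma_1}\|w\|$. So on $[1,N]$,
$$\|R_e^{1/2}(\nu^K-\nu^\pi)\|\le\big(\|\mathcal C_K\|^{1/2}+\sqrt{\gamma_1}\big)\|w\| .$$
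Comparing $K$ with $\pi$ on horizon $N$ gives $\sqrt{\lambda(K)}\le\|\mathcal C_K\|^{1/2}+2\sqrt{\gamma_{\rm any}}$.

For $\gamma>\|\mathcal C_K\|$, use the multiplier $(\sqrt\gamma+2\sqrt{\gamma_{\rm any}})^2$ in Theorem 3. As $f_K$ is nonincreasing,
$$\mathcal R(K,r)\le(\sqrt\gamma+2\sqrt{\gamma_{\rm any}})^2r^2+f_K(\gamma)\le\Big(\sqrt{\gamma r^2+f_K(\gamma)}+2r\sqrt{\gamma_{\rm any}}\Big)^2 .$$
Minimize over $\gamma$. The factor $9$ follows because $V_{\rm sp}$ and $\gamma_{\rm any}r^2$ are both at most $V_{\rm any}$. ∎

### A.6 Proof of Theorem 8

**Step 1: Regret on a Half-Line.** Shift the last time to $0$, and let $\nu,w\in\ell^2(-\infty,0]$. The completion of squares behind (1) remains valid and gives $\operatorname{Regret}_\infty=\sum_{t\le0}|e_t|^2$. For signals supported on the last $N$ times, $\operatorname{Regret}_N$ is the sum of the last $N$ terms.

On this space, the all-pass filter $U=(z-a)/(1-az)$ is an isometry. Its range is the orthogonal complement of the unit vector $k_t=\sqrt{1-a^2}\,a^{-t}$. Put $\eta=\nu+s(U+a)w$ and $d=\langle k,\eta\rangle$. Completing squares with the stationary solution $P$ gives
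$$\operatorname{cost}=(1+P)\|\eta\|^2-(P-P_f)x_1^2+(\text{terms independent of }\nu),$$
where
$$\sqrt{1-a^2}\,x_1=\langle k,\nu+aw\rangle=d+(1-s)a\langle k,w\rangle .$$
Use $\|\eta\|^2=\|U^*\eta\|^2+d^2$ and subtract the minimum over $\eta$. This yields
$$\operatorname{Regret}_\infty=(1+P)\big[\|U^*\eta\|^2+(1-\sigma)(d-s\bar a\langle k,w\rangle)^2\big].$$

Now take $\nu=-s(a-c)w$ and write $w'=U^*w$. Then $\eta=s(Uw+cw)$ and $\langle k,w\rangle^2=\|w\|^2-\|w'\|^2$. Hence
$$\frac{\operatorname{Regret}_\infty}{\gamma_{\rm RO}}=\|w+cw'\|^2+(1-\sigma)(c-\bar a)^2\big(\|w\|^2-\|w'\|^2\big).\tag{5}$$
Define
$$F(c,\beta)=(1+c\beta)^2+(1-\sigma)(c-\bar a)^2(1-\beta^2).$$
Minimizing this quadratic in $c$ gives $\min_cF(c,\beta)=H(\beta)$.

**Step 2: The Lower Bound.** Let $0<|\mu|<1$, $\beta=(\mu-a)/(1-a\mu)$, and $w^\mu_t=\mu^{-t}$ for $t\le0$. Then $U^*w^\mu=\beta w^\mu$, so (5) equals $F(c,\beta)\|w^\mu\|^2$.

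Feed $w_t=\mu^{-t}$, $t\ge1$, to a horizon-free policy of level $\gamma$. As in the proof of Lemma 14, $\mu^t\nu_t$ is bounded. For each $N$, multiply the first $N$ values of $(\nu,w)$ by $\mu^N$, shift time $N$ to $0$, and pad with zeros. Along a subsequence, the Cesàro means over $N$ of these pairs converge in $\ell^2$ to $(bw^\mu,w^\mu)$ for some real $b$.

For fixed $m$, the function $\sum_{t>-m}|e_t|^2$ is convex and continuous. It is at most $\gamma\|w^\mu\|^2$ on every pair with $N\ge m$. Passing to the limit and letting $m\to\infty$ gives
$$\gamma\ge\gamma_{\rm RO}F(a+b/s,\beta)\ge\gamma_{\rm RO}H(\beta).$$
These values of $\beta$ are dense in $[-1,1]$, so $\gamma_{\rm any}\ge\gamma_{\rm RO}\max H$.

**Step 3: The Upper Bound.** If $\bar a=0$, then $\beta_\star=0$, and (5) with $c=0$ gives the result.

Otherwise, $H(0)=1$, $H'(0)=2\bar a$ and $H(\pm1)=0$. So $\beta_\star$ is interior and nonzero. Comparing $H(\beta)$ with $H(-\beta)$ shows that $\bar a\beta_\star>0$.

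Let $c_\star$ minimize $F(\cdot,\beta_\star)$. Both partial derivatives of $F$ vanish at $(c_\star,\beta_\star)$:
$$\beta(1+c\beta)+(1-\sigma)(c-\bar a)(1-\beta^2)=0,\qquad c(1+c\beta)-(1-\sigma)(c-\bar a)^2\beta=0 .$$
Eliminating $1+c\beta$ gives $(c-\bar a)(c-\bar a\beta^2)=0$. The first equation rules out $c=\bar a$, so $c_\star=\bar a\beta_\star^2$.

The quadratic $F(c_\star,\cdot)$ has linear coefficient $2c_\star$ and is stationary at $\beta_\star$. Therefore
$$F(c_\star,\beta)=H(\beta_\star)-\bar a\beta_\star(\beta-\beta_\star)^2 .$$
Expression (5) arises from $F$ on replacing $1,\beta,\beta^2$ by $\|w\|^2,\langle w,w'\rangle,\|w'\|^2$. Consequently
$$\operatorname{Regret}_N\le\operatorname{Regret}_\infty=\gamma_{\rm RO}\big(H(\beta_\star)\|w\|^2-\bar a\beta_\star\|w'-\beta_\star w\|^2\big)\le\gamma_{\rm RO}H(\beta_\star)\|w\|^2 .$$
∎

### A.7 Proof of Corollary 9

**Part 1.** The hypotheses give $\bar a\neq0$, so $\gamma_{\rm any}>\gamma_{\rm RO}$. We have $V_{\rm any}(r)\ge\gamma_{\rm any}r^2$, while $V_{\rm sp}(r)/r^2\to\gamma_{\rm RO}$ as $r\to\infty$.

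**Part 2: Known Horizon.** With $P_f=0$, the sequence $P_j$ increases to $P$. Put $y_j=P_j/(1+P_j)$, so that $P_{j+1}=q+A^2y_j$. The ratio $y_j/P_{j+1}$ increases to $1/(1+P)$. Hence $|A_j|P_j\le|a|P_{j+1}$. Iterating this inequality gives
$$Z_j\le\frac{P_j^2}{1-a^2},\qquad P_j^2Y_j\le\sum_{i\ge j}a^{2(i-j)}\frac{P_i^2}{1+P_i}\le\frac{P^2}{(1+P)(1-a^2)} .$$
So $Y_jZ_j\le\gamma_{\rm RO}$ for all $j$. Thus $\gamma_{\rm kn}=\gamma_{\rm RO}$ and $V_{\rm kn}=V_{\rm sp}$.

**Part 2: The Constant.** Since $\varphi$ is nonnegative and nonincreasing, $V(r;c\gamma_{\rm RO})\le cV_{\rm sp}(r)$ for $c\ge1$. Also
$$H(\beta)\le(1-\beta^2)(1+|\beta|)^2\le\frac{27}{16}.$$
This proves the upper bound.

For sharpness, let $a\uparrow1$ and $s\downarrow0$. These plants are stable once $s<1/2$, and $H(1/2)\to27/16$. It remains to show that $V_{\rm sp}(r)\le(1+o(1))\gamma_{\rm RO}r^2$.

Put $1-\alpha=\sqrt{1-a}$ and $\Lambda(z)=(1-\alpha)/(1-\alpha z^{-1})$, and take $\Theta=-sa\Lambda$. Then
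$$\frac E{\sqrt{\gamma_{\rm RO}}}=U+a(1-\Lambda)=\frac{(1-a^2)z}{1-az}-a\Lambda .$$
At frequencies $|\omega|\le(1-a)^{3/4}$, we have $|U|=1$ and $|1-\Lambda|\le(1-a)^{1/4}$. At all other frequencies, the fraction on the right is $O((1-a)^{1/4})$ and $|\Lambda|\le1$. Hence $\|\mathcal C_K\|\le(1+o(1))\gamma_{\rm RO}$. Moreover,
$$\frac{\operatorname{Tr}\mathcal C_K}{\gamma_{\rm RO}}=1-a^2+a^2\,\frac{1-\alpha}{1+\alpha}\longrightarrow0 .$$
For fixed $\varepsilon>0$ and $\gamma=(1+\varepsilon)\gamma_{\rm RO}$, it follows that
$$f_K(\gamma)\le\frac{\operatorname{Tr}\mathcal C_K}{1-\|\mathcal C_K\|/\gamma}=o(\gamma_{\rm RO}).$$
So $V_{\rm sp}(r)\le(1+\varepsilon+o(1))\gamma_{\rm RO}r^2$. Letting $\varepsilon\to0$ completes the proof. ∎
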